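\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Uh}{\widehat{\mathcal{U}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}

\title{Stable Low-CP-Rank Tensor Completion\\ in Time Polynomial in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a real $d$-way tensor of side $n$ and canonical polyadic (CP) rank $r$ from uniformly sampled, inexact entries. For worst-case tensors of rank at least two, published polynomial-time methods use about $n^{d/2}$ samples. We prove that the exponent can be bounded in terms of the rank alone. For each fixed $r$, every tensor whose factor entries lie in $[-1,1]$ can be estimated to root-mean-square error $\epsilon$ with samples and time polynomial in $n$, $d$ and $1/\epsilon$, under arbitrary noise of inverse polynomial size. No genericity, linear independence or arithmetic property of the factors is assumed. For fixed $d$ and $\epsilon$, $O(n^{(r^2+3r-2)/2}\log n)$ samples suffice, and every entry may be perturbed adversarially by a small constant. Under a condition number bound, the same sample size gives an error proportional to the noise, and exact completion when there is none. The main step is a structure theorem for the conditional second moments of a low-rank tensor. A conjecture on local pseudorandom generators implies that the exponent must grow at least linearly in $r$.
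\end{abstract}

\begin{IEEEkeywords}
Low-rank tensor completion, CP decomposition, sample complexity, bounded noise, Hadamard products, linearization.
\end{IEEEkeywords}

\section{Introduction}

A $d$-way tensor of side $n$ has $n^d$ entries, but only about $dnr$ degrees of freedom if its CP rank is $r$. Tensor completion seeks to exploit this by recovering the tensor from a small random sample. Ashraphijuo and Wang \cite{AW} gave a sample bound of order $n^2\max\{\log(nrd),r\}$ for finite and unique completability of a generic tensor. The exponent of $n$ in this bound does not grow with $d$, whereas the exponent obtained by unfolding does, and they called for new methods to close the gap. For fixed $d$ and $r$, the information-theoretic bound has since been lowered to $(1+o(1))n\log n$ \cite{HT}. Neither result comes with an efficient algorithm.

Efficient algorithms have been built from alternating minimization \cite{JO,LM}, sums of squares \cite{BM,PS}, and spectral or gradient methods \cite{MS,XY,XYZ,CLPC,SZ}. All of them use at least about $n^{d/2}$ samples. Barak and Moitra \cite{BM} related this barrier to the refutation of random constraint satisfaction problems, and lattice-based hardness is known for noisy tensors whose rank grows with the order \cite{BBTV}. Fewer samples suffice if the algorithm may choose the entries \cite{KS,BSV} or has side information \cite{YX}. They also suffice in rank one, where signs and logarithms of magnitudes satisfy linear equations \cite{SZ,GL}. As noted in \cite{SZ}, that reduction is lost in higher rank.

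We show that the dependence of the exponent on the order can be removed for every fixed rank, in the worst case and stably. Let $\U$ be a sum of $r$ real rank-one tensors with factor entries in $[-1,1]$. Suppose that we sample a tensor that differs from $\U$ by at most $\eta$ in each entry. We treat three problems.

{\bf Problem (i):} Complete $\U$ at a cost polynomial in both the side length and the order.

Theorem \ref{thm:main}(A) attains root-mean-square error $\epsilon$ with $(nd/\epsilon)^{C(r)}$ samples and operations, for $\eta\le(nd/\epsilon)^{-C(r)}$. The factors may have zero entries, may be linearly dependent, and may nearly cancel one another.

{\bf Problem (ii):} For fixed order, find an explicit sample exponent that depends only on the rank, and tolerate noise that does not shrink with $n$.

Theorem \ref{thm:main}(B) does this with $\epsilon^{-C(r,d)}n^{\kappa(r)}\log n$ samples and $\eta\le\epsilon^{C(r,d)}$, where
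\begin{equation}\label{eq:kappa}
\kappa(r)=\frac{r^2+3r-2}{2}\le r^2 .
\end{equation}
For example, $O(n^4\log n)$ samples suffice in rank two, whatever the fixed order. Only a constant number of bits of each sample is needed.

{\bf Problem (iii):} Recover $\U$ exactly under the usual conditioning hypotheses.

Theorem \ref{thm:exact} attains error $O(\eta)$, and hence exact completion when $\eta=0$, with the same exponent $\kappa(r)$. The dependence on incoherence and condition number is polynomial.

Our algorithm treats magnitudes and signs separately. Slices on which some component is very small have essentially lower rank, and are completed recursively. On the rest of the tensor we estimate averages of $\U^2$ with a few coordinates fixed. These averages need not determine the magnitudes of the factors. Theorem \ref{thm:structure} shows that they give enough information about the magnitudes outside fewer than $r(r+1)/2$ exceptional modes. After conditioning on those modes and on the magnitudes, an entry is close to a function of $r$ parities, which we learn by linear algebra over $\mathbb{F}_2$.

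Several ingredients have precedents. Mossel, O'Donnell and Servedio \cite{MOS} combine real correlations with linear algebra over $\mathbb{F}_2$ to learn juntas, and our last step is linearization as in \cite{AG}. Guessing a few pivots and solving for the remaining parameters is used in \cite{FOS} for mixtures of product distributions, where all components are nonnegative. Lemma \ref{lem:hadamard} is a version of known facts on rank concentration, Hadamard extensions and dependent product tensors \cite{ASS,GS,LP}. The local refinement in Section \ref{sec:exact} follows the pattern of \cite{KMO,XY}. The new ingredients are Theorem \ref{thm:structure} and its combination with the recursion on rank. No result of \cite{AW} is used in the proofs.

Section \ref{sec:background} fixes the model. Section \ref{sec:structure} proves the structure theorem, and Section \ref{sec:algorithm} derives the algorithm from it. Exact completion is the subject of Section \ref{sec:exact}. Section \ref{sec:comparisons} compares exponents and gives a conditional lower bound, and Section \ref{sec:conclusions} lists what remains open.

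\section{Background}\label{sec:background}

\subsection{Preliminaries and Notations}

A \emph{box} is a set $V=V_1\times\dots\times V_d$, where the $V_i$ are disjoint nonempty sets of size at most $n$, and $n\ge2$. The elements of $V_i$ are the \emph{coordinates of mode} $i$. A tensor is a real function on $V$. We write $\E$ for the uniform average and $\|\U\|=(\E\,\U^2)^{1/2}$.

A \emph{partial index} is a possibly empty set $z$ of coordinates from distinct modes. We write $z\subset\x$ if the index $\x\in V$ contains them all. The \emph{slice} $\U_u$ is obtained by fixing one coordinate $u$. For a set $H$ of modes, an \emph{$H$-fiber} is the subset of $V$ obtained by fixing one coordinate in each mode of $H$. Throughout,
\[
R=r(r+1)/2,\qquad\text{so that}\qquad \kappa(r)=R+r-1 .
\]

{\bf Assumption 1}: $\U=\sum_{l=1}^r\Pc_l$, where $\Pc_l(\x)=\prod_{i=1}^d a^l(x_i)$ and $a^l(u)\in[-1,1]$ for every coordinate $u$.

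We use two standard facts.

\begin{itemize}
\item {\bf Fact 1}: By Hoeffding's inequality, $O(B^2\alpha^{-2}\log(2F/\zeta))$ samples estimate the means of $F$ fixed functions with values in $[0,B]$ to within $\alpha$, with probability $1-\zeta$. By Chernoff's inequality, if each of $F$ fixed sets has measure at least $p$, then $O((m+\log(2F/\zeta))/p)$ samples supply $m$ independent uniform samples from each set, with probability $1-\zeta$.

\item {\bf Fact 2}: Let $\mathcal{L}$ be the $\mathbb{F}_2$-span of the functions $\x\mapsto\mathbf{1}[z\subset\x]$ with $|z|\le r$. Then $\dim\mathcal{L}\le(nd+1)^r$. If no $a^l(u)$ is zero, every Boolean function of the signs of $\Pc_1(\x),\dots,\Pc_r(\x)$ belongs to $\mathcal{L}$. Indeed, it is a polynomial of degree at most $r$ in the sign bits, and each sign bit is an $\mathbb{F}_2$-linear combination of the functions $\mathbf{1}[\{u\}\subset\x]$.
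\end{itemize}

\subsection{Problem Statement and Motivating Examples}\label{sec:examples}

Let $\Y$ be any fixed tensor with $\|\Y-\U\|_\infty\le\eta\le1$. A \emph{sample} is a pair $(\x,\Y(\x))$ with $\x$ uniform in $V$, and samples are independent. The algorithm knows $V$ and $r$. It returns a description of an estimate $\Uh$, and its time bound also bounds the time to evaluate an entry of $\Uh$. Time is counted in arithmetic operations.

Let $\chi(\x)=\prod_i s(x_i)$, where $s$ takes the values $\pm1$ equally often in each mode. Every average of $\chi$ that leaves a mode free is zero, so such averages of $\U$ may carry no information. Squaring removes the signs, but the square can hide the magnitudes too, in two ways.

First, let $g$ take values in $\{0,1\}$ and consider the tensor
\[
\U(\x)=2\chi(\x)\prod_{i=1}^d g(x_i)-\chi(\x).
\]
It has rank at most two and $\U^2\equiv1$, although the magnitude of its first component can vary in every mode. Here the rank drops on each slice with $g(u)=0$, which suggests a recursion.

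Second, let $k$ be odd and let $\mathrm{MAJ}\in\{\pm1\}$ be the majority of $k$ bits. It depends only on their sum, so the Vandermonde determinant gives numbers $c_l$ with
\begin{equation}\label{eq:maj}
\mathrm{MAJ}(g(x_1),\dots,g(x_k))=\sum_{l=1}^{k+1}c_l\prod_{i=1}^k l^{-g(x_i)} .
\end{equation}
Thus $\chi\cdot\mathrm{MAJ}$ has rank at most $k+1$ and constant square, and no factor entry vanishes. This time the hidden variation is confined to $k$ modes. The next section shows that, once small factor entries are excluded, the number of such modes is always bounded in terms of the rank.

\section{Deterministic Structure of the Second Moments}\label{sec:structure}

For a partial index $z$ and a mode $i$, define
\[
M(z)=\E\big[\U(\x)^2\,\big|\,z\subset\x\big],\qquad
g_i^{lm}=\E_{u\in V_i}\,a^l(u)a^m(u).
\]
Expanding the square gives
\begin{equation}\label{eq:M}
M(z)=\sum_{l,m=1}^r\ \prod_{u\in z}a^l(u)a^m(u)\prod_{j:\,z\cap V_j=\emptyset}g_j^{lm}.
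\end{equation}
We want to isolate diagonal terms of this sum. Section \ref{sec:hadamard} supplies the linear algebra, Section \ref{sec:field} a device that makes it quantitative, and Section \ref{sec:magnitudes} the theorem.

\subsection{Hadamard Products}\label{sec:hadamard}

Vectors are multiplied entrywise, and the product of subspaces is the span of the products of their elements. The empty product is the line spanned by the all-ones vector $\mathbf{1}$.

\begin{lemma}\label{lem:hadamard}
Let $\K$ be a field and let $(W_j)_{j\in J}$ be a possibly infinite family of subspaces of $\K^\nu$, each containing $\mathbf{1}$. Let $W$ be the sum of the products $\prod_{j\in J'}W_j$ over finite $J'\subset J$.

(i) $W=\prod_{j\in J_0}W_j$ for some $J_0\subset J$ with $|J_0|\le\nu-1$.

(ii) If $W\ne\K^\nu$, there is $S\subset\{1,\dots,\nu\}$ with $|S|\ge2$ such that, for all but at most $|S|-2$ indices $j$, every vector of $W_j$ is constant on $S$.
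\end{lemma}

\begin{proof}
Start with the empty product, and multiply by an unused $W_j$ as long as this enlarges the product. The process ends with $W'=\prod_{j\in J_0}W_j$, where $|J_0|\le\dim W'-1$ and $W'W_j=W'$ for all $j\notin J_0$. Every finite product is then contained in $W'$, so $W=W'$. This proves (i).

For (ii), choose a nonzero $\omega$ orthogonal to $W$ with minimal support $S$. Since $\mathbf{1}\in W$, we have $|S|\ge2$. By minimality, the restriction of $W$ to $S$ is the hyperplane $\omega^\perp\subset\K^S$. Apply the same process to the restrictions of the $W_j$ to $S$. It uses at most $|S|-2$ indices. For any other $j$ and any $w\in W_j$, multiplication by $w$ preserves $\omega^\perp$. Hence $w\omega$ is a multiple of $\omega$, and $w$ is constant on $S$.
\end{proof}

\subsection{Asymptotic Scalars}\label{sec:field}

To obtain polynomial bounds that are uniform in $d$, we use Robinson's asymptotic field \cite{LR}. Fix numbers $N_k\ge2$ and a nonprincipal ultrafilter on the positive integers. ``Almost all $k$'' refers to this ultrafilter.

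A real sequence $(t_k)$ is \emph{moderate} if, for some $C$, $|t_k|\le N_k^C$ for almost all $k$. It is \emph{negligible} if, for each $C$, $|t_k|\le N_k^{-C}$ for almost all $k$. Let $\K$ be the ring of moderate sequences modulo negligible ones. It has the following properties.

\begin{itemize}
\item $\K$ is an ordered field. Indeed, a sequence that is not negligible has a fixed sign and satisfies $|t_k|>N_k^{-C}$, for some $C$ and almost all $k$.
\item The termwise logarithm is a well-defined injective homomorphism from the positive elements of $\K$ to $(\K,+)$. Indeed, on $[N_k^{-C},N_k^C]$ the derivative of the logarithm lies between $N_k^{-C}$ and $N_k^C$.
\item (Uniformity.) Let $t_k$ be a function on a finite set. If $t_k(u_k)$ is negligible for every sequence of arguments $u_k$, then $\max_u|t_k(u)|$ is negligible, as one sees by choosing maximizers. In that case averages of $t_k$ and sums of at most $N_k$ of its values are negligible. A product of at most $N_k$ factors $1+t_k(u)$ then differs negligibly from $1$.
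\end{itemize}

\subsection{Recovering the Magnitudes}\label{sec:magnitudes}

The theorem below sorts the components into three kinds. The magnitudes of the first kind are given by linear formulas in $M$. Those of the second kind are controlled by the first. The remaining components have a very small sum.

\begin{theorem}\label{thm:structure}
For every $r$ there is a constant $C_0$ with the following property. Suppose that Assumption $1$ holds, that $|a^l(u)|\ge\delta>0$ for all $l$ and $u$, and that $N\ge\max\{2,d,1/\delta\}$. Then there are a set $H$ of at most $R-1$ modes and sets $L_0\subset L\subset\{1,\dots,r\}$ such that the following hold.

(a) For every mode $i\notin H$ there are partial indices $z_{i1},\dots,z_{iR}$ of size at most $R-1$ that avoid mode $i$, and coefficients $|b_{ilq}|\le N^{C_0}$, with
\begin{equation}\label{eq:formula}
\Big|\frac{a^l(u)^2}{g_i^{ll}}-\sum_{q=1}^R b_{ilq}\,M(z_{iq}\cup\{u\})\Big|\le\frac1N
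\qquad(l\in L_0,\ u\in V_i).
\end{equation}
The same partial indices and coefficients serve for all but at most $R-1$ of these modes.

(b) If $\x$ and $\y$ lie in the same $H$-fiber and $m\in L$, then
\[
\Big|\log\Big|\frac{\Pc_m(\x)}{\Pc_m(\y)}\Big|\Big|
\le\max_{l\in L_0}\Big|\log\Big|\frac{\Pc_l(\x)}{\Pc_l(\y)}\Big|\Big|+\frac1N .
\]

(c) The tensor $\U_0=\sum_{l\notin L}\Pc_l$ satisfies $\E|\U_0|\le1/N$. If $N\ge\delta^{-d}$, then also $\E\,\U_0^*\le1/N$, where $\U_0^*(\x)$ is the maximum of $|\U_0|$ on the $H$-fiber of $\x$.
\end{theorem}

\begin{proof}
Suppose not. For each $k$, take an instance, with parameter $N_k$, for which the conclusion fails with $C_0=k$. Form the field $\K$. From now on, a mode or a coordinate means a sequence of modes or coordinates of these instances, up to equality for almost all $k$. Then $a^l(u)$, $g_i^{lm}$ and $M(z)$ are elements of $\K$, and $a^l(u)\ne0$.

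We will construct the required objects with coefficients in $\K$ and negligible errors. By uniformity, their representatives then satisfy (a)--(c) for almost all $k$ with one fixed exponent. This is a contradiction for large $k$.

\emph{Step 1: normalization.} There are $R$ unordered pairs $\{l,m\}$, allowing $l=m$. Call a pair \emph{singular} if $g_j^{lm}=0$ for some mode $j$, and \emph{regular} otherwise. Diagonal pairs are regular, since $g_j^{ll}\ge\delta^2$. Choose one such mode for each singular pair, and let $H_0$ be the set of chosen modes. Define
\[
c^{lm}=\E[\Pc_l\Pc_m],\qquad
h^{lm}(u)=\frac{a^l(u)a^m(u)}{g_i^{lm}}\quad(u\in V_i,\ \{l,m\}\text{ regular}).
\]
Every $g_j^{lm}$ has absolute value at most $1$. Hence a singular pair has $c^{lm}=0$, and it contributes nothing to \eqref{eq:M} when $z$ avoids the modes of $H_0$.

Given a finite $H\supset H_0$, call two regular pairs \emph{equivalent} if their functions $h$ agree on all modes outside $H$. By uniformity, this holds exactly when their products $a^l a^m$ are proportional on each such mode. Let $\nu(H)\ge1$ be the number of classes. For a class $\tau$, let $h^\tau$ be the common function, and let $c_\tau$ be the sum of $c^{lm}$ over the ordered pairs in $\tau$. For $z$ avoiding $H$, \eqref{eq:M} becomes
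\begin{equation}\label{eq:classes}
M(z)=\sum_\tau c_\tau\prod_{u\in z}h^\tau(u).
\end{equation}

\emph{Step 2: the exceptional modes.} We have $|H_0|+\nu(H_0)\le R$. Choose $H\supset H_0$ of maximum size subject to
\begin{equation}\label{eq:potential}
|H|+\nu(H)\le R .
\end{equation}
Then $|H|\le R-1$. Write $\nu=\nu(H)$ and $h(u)=(h^\tau(u))_\tau\in\K^\nu$. For $j\notin H$, let $W_j$ be spanned by $\mathbf{1}$ and the vectors $h(u)$ with $u\in V_j$.

We claim that for each $i\notin H$, the finite products of the $W_j$ with $j\notin H\cup\{i\}$ span $\K^\nu$. Otherwise Lemma \ref{lem:hadamard}(ii) gives a set $S$ of classes whose functions agree on all but at most $|S|-2$ of these modes. Add those modes and $i$ to $H$. The size of $H$ grows by at least one and at most $|S|-1$. The classes in $S$ merge, so $\nu$ falls by at least $|S|-1$. Thus \eqref{eq:potential} is preserved, contrary to maximality.

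\emph{Step 3: isolating a class.} Fix $i\notin H$. By Step 2 and Lemma \ref{lem:hadamard}(i), $\K^\nu$ has a basis of vectors $\prod_{v\in z_{iq}}h(v)$, $q\le\nu$. Here the $z_{iq}$ lie in a set of at most $\nu-1$ modes outside $H\cup\{i\}$. Express the $\tau$-th unit vector in this basis, with coefficients $\beta_{i\tau q}$. By \eqref{eq:classes},
\begin{equation}\label{eq:isolate}
\sum_q\beta_{i\tau q}\,M(z_{iq}\cup\{u\})=c_\tau h^\tau(u)\qquad(u\in V_i).
\end{equation}
A basis chosen for one mode also works for every other mode outside $H$, except the at most $\nu-1$ modes that it uses. We may pad the sum to $R$ terms with zero coefficients.

\emph{Step 4: classes with nonzero coefficient.} Put $l$ and $m$ in the same \emph{group} if $a^l/a^m$ is constant on each mode outside $H$. For a group $A$, let $\U_A=\sum_{l\in A}\Pc_l$, and call $A$ \emph{null} if $\E\,\U_A^2=0$ in $\K$. Let $L$ be the union of the groups that are not null.

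For coordinates $u,v$ of a common mode outside $H$, define
\[
\ell_l(u,v)=\log|a^l(u)/a^l(v)| .
\]
The functions $\ell_l$, $l\in L$, form a finite subset of a vector space over the ordered field $\K$. Let $L_0$ consist of those $l\in L$ for which $\ell_l$ is a vertex of its convex hull.

Let $l\in L_0$ and let $\tau$ be the class of $\{l,l\}$. We claim that $c_\tau>0$. Consider all ordered pairs $(m,m')$ for which
\begin{equation}\label{eq:ratio}
a^m a^{m'}/(a^l)^2\ \text{ is constant on each mode outside }H .
\end{equation}
The regular ones form $\tau$, and the singular ones have $c^{mm'}=0$. Condition \eqref{eq:ratio} depends only on the groups $A\ni m$ and $A'\ni m'$. Therefore
\[
c_\tau=\sum_{(A,A')}\E[\U_A\,\U_{A'}],
\]
summed over the ordered pairs of groups that satisfy \eqref{eq:ratio}.

A term involving a null group vanishes by the Cauchy--Schwarz inequality. In any other term, $m,m'\in L$ and $\ell_m+\ell_{m'}=2\ell_l$. Since $\ell_l$ is a vertex, $\ell_m=\ell_{m'}=\ell_l$. Thus $(a^{m'}/a^l)^2$ is constant on each mode outside $H$. Dividing \eqref{eq:ratio} by it shows that $a^m/a^{m'}$ is constant there too, so $A=A'$. Every surviving term is therefore a positive element $\E\,\U_A^2$, and the group of $l$ supplies one such term. This proves the claim.

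\emph{Step 5: conclusion.} Dividing \eqref{eq:isolate} by $c_\tau$ gives (a).

For $m\in L$, write $\ell_m$ as a convex combination of the $\ell_l$ with $l\in L_0$. Represent its coefficients by nonnegative reals of sum one. Evaluate at $(x_i,y_i)$ and sum over the at most $N$ modes outside $H$. The total error is uniformly negligible, which gives (b).

The tensor $\U_0$ is a sum of null groups, so $\E|\U_0|$ is negligible. Finally, let $A$ be null, fix $m\in A$, and let $\x,\y$ share an $H$-fiber. For $m'\in A$, the number $\Pc_{m'}(\y)\Pc_m(\x)/\Pc_m(\y)$ equals $\Pc_{m'}(\x)$ times a factor negligibly far from $1$. Summing over $m'$ gives
\[
|\U_A(\x)|\le\delta^{-d}|\U_A(\y)|+(\text{a uniformly negligible term}).
\]
Maximize over $\x$ in the fiber and average over $\y\in V$. If $\delta^{-d}\le N$, the result is negligible. This proves (c).
\end{proof}

\section{Probabilistic Guarantees for Noisy Completion}\label{sec:algorithm}

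We first treat tensors whose factor entries are bounded away from zero, and then remove that restriction by induction on the rank. Each stage uses a fresh batch of samples.

\subsection{Factors Without Small Entries}

\begin{lemma}\label{lem:flat}
Let $\delta,\epsilon,\zeta\in(0,1/2]$ be given. Suppose that Assumption $1$ holds and that $|a^l(u)|\ge\delta$ for all $l,u$. Then one can compute $\Uh$ with $\|\Uh-\U\|\le\epsilon$, with probability at least $1-\zeta$, in either of the following settings.

(A) Let $Q=nd/(\delta\epsilon\zeta)$ and $C=C(r)$. The noise satisfies $\eta\le Q^{-C}$, and the sample size and time are at most $Q^C$.

(B) Let $Q=1/(\delta\epsilon)$ and $C=C(r,d)$. The noise satisfies $\eta\le Q^{-C}$, the sample size is at most $Q^Cn^{\kappa(r)}\log(n/\zeta)$, and the time is polynomial in this bound.
\end{lemma}

\begin{proof}
It suffices to obtain error $O(\epsilon)$ and failure probability $O(\zeta)$, where implied constants depend only on $r$. Put
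\[
\rho=1/\lceil2^{r+1}/\epsilon\rceil,\qquad w=\rho/(16r).
\]
Let $N\ge4d/(\delta^2w)$ be a number to be fixed below. Put $\beta=1/(RN^{C_0+1})$, and require
\[
\eta\le\min\{\rho/8,\ \beta/(4r+2)\}.
\]

\emph{Moments.} For all $|z|\le R$, estimate $M(z)$ by averaging $\Y^2$ over samples that contain $z$. Clip the estimate $\widehat M(z)$ to $[0,r^2]$. We have $|\Y^2-\U^2|\le\beta/2$. By Fact 1,
\begin{equation}\label{eq:m1}
m_1=O\big(\beta^{-2}n^R\log(nd/\zeta)\big)
\end{equation}
samples give $|\widehat M(z)-M(z)|\le\beta$ for all these $z$, with probability $1-\zeta$.

\emph{Candidates.} Enumerate all data of the form allowed in Theorem \ref{thm:structure}(a). These are the sets $H$ and $L_0$, the at most $R-1$ modes that have their own formulas, the partial indices, and the coefficients. Take the coefficients from a grid of spacing $1/(Rr^2N)$ in $[-N^{C_0},N^{C_0}]$. There are $(ndN)^{O(1)}$ candidates.

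For each candidate, evaluate the sum in \eqref{eq:formula} with $\widehat M$ in place of $M$. Clip it to $[\delta^2,\delta^{-2}]$ and call the result $\widehat h_l(u)$. Define
\[
\phi_l(\x)=\frac12\sum_{i\notin H}\log\widehat h_l(x_i)\qquad(l\in L_0).
\]
Partition $V$ into \emph{pieces} according to the $H$-fiber of $\x$ and the integers $\lfloor\phi_l(\x)/w\rfloor$. There are at most $n^{R-1}B$ pieces, where $B=(2+2d\log(1/\delta)/w)^r$.

\emph{Fitting.} Draw $m_2$ new samples. Let $G$ be the set of multiples of $\rho$ in $[-r-1,r+1)$. For each candidate, each piece $P$ and each $t\in G$, use Gaussian elimination to find $f_{P,t}\in\mathcal{L}$ that agrees with $\mathbf{1}[\Y>t]$ on the samples in $P$. Take $f_{P,t}=0$ if there is no solution. The estimate of this candidate is
\begin{equation}\label{eq:predictor}
\x\mapsto-r-1+\rho\,\#\{t\in G:f_{P,t}(\x)=1\}\qquad(\x\in P).
\end{equation}
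Return the estimate with the least empirical squared error on these samples.

The family of all functions of the form \eqref{eq:predictor} is determined before the new samples are drawn. By Facts 1 and 2,
\begin{equation}\label{eq:m2}
m_2=O\Big(\epsilon^{-4}\big(n^{R-1}B\,|G|\,(nd+1)^r+\log(ndN/\zeta)\big)\Big)
\end{equation}
samples make all their empirical errors accurate to within $\epsilon^2$, with probability $1-\zeta$. It remains to exhibit one candidate with empirical error $O(\epsilon^2)$.

\emph{A good candidate.} Round the coefficients given by Theorem \ref{thm:structure} to the grid. Then $|\widehat h_l(u)-a^l(u)^2/g_i^{ll}|\le3/N$, and both numbers are at least $\delta^2$. For $\x,\y$ in one piece and $m\in L$, Theorem \ref{thm:structure}(b) therefore gives
\[
\big|\log|\Pc_m(\x)/\Pc_m(\y)|\big|\le w+\frac{3d}{N\delta^2}+\frac1N\le2w .
\]
Since $|\Pc_m|\le1$, the magnitude $|\Pc_m|$ varies by at most $2w$ on each piece.

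Call an $H$-fiber \emph{clean} if $|\U_0|\le\rho/8$ at all the new samples in it. Let $P$ be a piece of a clean fiber, and fix $\y\in P$. At each sample $\x\in P$,
\[
\Big|\Y(\x)-\sum_{m\in L}|\Pc_m(\y)|\operatorname{sign}\Pc_m(\x)\Big|
\le\eta+\frac\rho8+2rw\le\frac{3\rho}8 .
\]
The sum takes at most $2^r$ values. Hence all but at most $2^r$ thresholds $t\in G$ are at distance at least $\rho/2$ from each of these values. For such $t$, the labels $\mathbf{1}[\Y(\x)>t]$ on $P$ are a function of the signs of the components. By Fact 2, the linear system has a solution. Thus \eqref{eq:predictor} is within $(2^r+1)\rho\le\epsilon$ of $\Y$ at every sample in a clean fiber.

\emph{Choice of $N$.} In setting (A), take $N=Q^{C'}$ with $C'=C'(r)$ so large that also $N\ge8m_2/(\rho\zeta)$. This is possible because \eqref{eq:m2} depends only logarithmically on $N$. By Theorem \ref{thm:structure}(c), Markov's inequality and a union bound over the samples, all fibers are clean with probability at least $1-\zeta$.

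In setting (B), take $N=Q^{C'}$ with $C'=C'(r,d)$ so large that also $N\ge\delta^{-d}$ and $N\ge8/(\rho\epsilon^2)$. By Theorem \ref{thm:structure}(c), the fibers with $\U_0^*>\rho/8$ have total measure at most $\epsilon^2$. By Fact 1, they contain at most a fraction $2\epsilon^2$ of the samples, with probability $1-\zeta$. All other fibers are clean.

In both settings the good candidate has empirical error $O(\epsilon^2)$. The sample bounds follow from \eqref{eq:m1}, \eqref{eq:m2} and $R\le R+r-1=\kappa(r)$. The number of linear systems and their sizes satisfy the stated polynomial bounds.
\end{proof}

\subsection{General Factors}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and let $\epsilon,\zeta\in(0,1/2]$. There is an algorithm that, for every $\U$ satisfying Assumption $1$ and every $\Y$ with $\|\Y-\U\|_\infty\le\eta$, returns $\Uh$ with
\[
\|\Uh-\U\|\le\epsilon
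\]
with probability at least $1-\zeta$, in either of the following settings.

(A) Let $C=C(r)$. The noise satisfies $\eta\le(\epsilon\zeta/(nd))^C$, and the sample size and time are at most $(nd/(\epsilon\zeta))^C$.

(B) Let $C=C(r,d)$. The noise satisfies $\eta\le\epsilon^C$, the sample size is at most $\epsilon^{-C}n^{\kappa(r)}\log(n/\zeta)$, and the time is polynomial in this bound.
\end{theorem}

\begin{proof}
We use induction on $r$, starting from rank zero, where the zero estimate needs no samples. If $d=1$, then $O(n\log(n/\zeta))$ samples reveal every entry of $\Y$. So let $d\ge2$. As before, it suffices to obtain error $O(\epsilon)$ and failure probability $O(\zeta)$.

Put $\epsilon_1=\epsilon/(3d)$ and $\zeta_1=\zeta/(nd)$. Consider the algorithm for rank $r-1$ and order $d-1$ with these parameters. Let $\eta_1\le\epsilon_1$ be its noise tolerance, with $\eta_1=\epsilon_1$ when $r=1$. Put $\delta=\eta_1/2$ and require $\eta\le\delta$.

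For every coordinate $u$, run this algorithm on samples from the slice $\Y_u$. Stop it at its time bound and clip its output $\Uh_u$ to $[-r,r]$. With new samples, estimate $\|\Uh_u-\Y_u\|^2$ to within $\epsilon_1^2$. \emph{Accept} $u$ if the estimate is at most $5\epsilon_1^2$. With probability $1-O(\zeta)$, both of the following hold.

\begin{itemize}
\item Every accepted $u$ satisfies $\|\Uh_u-\U_u\|\le\sqrt6\,\epsilon_1+\eta\le3\epsilon_1$.
\item Every $u$ with $|a^l(u)|<\delta$ for some $l$ is accepted. Indeed, deleting component $l$ from $\U_u$ leaves a tensor that satisfies Assumption 1 with rank $r-1$ and is entrywise within $\eta_1$ of $\Y_u$. Hence $\|\Uh_u-\Y_u\|\le2\epsilon_1$.
\end{itemize}

If $\x$ has an accepted coordinate, estimate $\U(\x)$ from the first such coordinate. These entries contribute at most $9d\epsilon_1^2\le\epsilon^2$ to the squared error.

The other entries form a known, possibly empty, box $V'$, on which all factor entries have magnitude at least $\delta$. If $V'$ has measure less than $\epsilon^2$, return zero on it, which contributes at most $r^2\epsilon^2$. Otherwise apply Lemma \ref{lem:flat} to new samples that fall in $V'$, which contributes at most $\epsilon^2$.

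In setting (A), $1/\delta$ and all costs are polynomial in $nd/(\epsilon\zeta)$, with exponents that depend only on $r$. In setting (B), $1/\delta\le\epsilon^{-C(r,d)}$ independently of $n$ and $\zeta$. Each slice has measure at least $1/n$, so by Fact 1 the recursive stage raises the sample exponent by one. This is within the bound, because $\kappa(1)=1$ and $\kappa(r-1)+1\le\kappa(r)$ for $r\ge2$.
\end{proof}

\begin{remark}\label{rem:scaling}
Suppose that $\mathcal{T}=\sum_l\sigma_l\,\mathbf{v}_1^l\otimes\dots\otimes\mathbf{v}_d^l$, where $\sigma_1\ge\dots\ge\sigma_r>0$ and the $\mathbf{v}_i^l\in\R^n$ are Euclidean unit vectors with entries of magnitude at most $\sqrt{\mu/n}$. Then $(n/\mu)^{d/2}\mathcal{T}/\sigma_1$ satisfies Assumption $1$. Theorem \ref{thm:main}(A) gives Frobenius error $\epsilon\sigma_1$ at cost $(nd\mu^d/\epsilon)^{C(r)}$. For constant $\mu$ and $\epsilon$, this is polynomial in $n$ up to order $d=O(\log n)$. Some dependence on $\mu^d$ is necessary, since such a tensor can be supported on a box of measure $\mu^{-d}$.
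\end{remark}

\section{Probabilistic Guarantees for Exact Completion}\label{sec:exact}

In this section $d\ge2$ and $r$ are fixed, and $|V_i|=n$ for all $i$. Let $\mathbf{U}_{(i)}$ be the $n\times n^{d-1}$ matricization of $\U$ along mode $i$.

{\bf Assumption 2}: $\U\ne0$, and all nonzero singular values of the matrices $n^{-d/2}\mathbf{U}_{(i)}$ are at least a known $\lambda\in(0,1/2]$.

\begin{lemma}\label{lem:refine}
There is $C=C(r,d)$ such that the following holds under Assumptions $1$ and $2$. Suppose that $\eta\le\lambda^C$, and that we are given $\Uh$ with $\|\Uh-\U\|\le\lambda^C$ and $m=\lceil\lambda^{-C}n^3\rceil$ samples. With probability at least $1-1/(2n)$ we can compute, for every $\xi\in(0,1)$, a tensor within $\lambda^{-C}\eta+\xi$ of $\U$. The time is polynomial in $n$, $1/\lambda$ and $\log(1/\xi)$.
\end{lemma}

\begin{proof}
Inner products of functions are averages, and implied constants depend on $r$ and $d$. The letter $\Lambda$ denotes bounds of the form $\lambda^{-O(1)}$ that do not depend on $C$. Put $\epsilon=\lambda^C$.

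\emph{Parametrization.} Let $E_i$ be the column space of $\mathbf{U}_{(i)}$, of dimension $r_i\le r$. Since $|\U|\le r$, Assumption 2 gives
\begin{equation}\label{eq:incoherent}
\|f\|_\infty\le(r/\lambda)\|f\|\qquad(f\in E_i).
\end{equation}
Exactly $r_i$ normalized singular values of the $i$-th matricization of $\Uh$ exceed $\lambda/2$. Let $\widehat X_i$ have the corresponding orthonormal left singular vectors as columns. Each column is within $2\epsilon/\lambda$ of $E_i$. Hence $E_i$ has a basis $X_i^*$ whose matrix of inner products with $\widehat X_i$ is $\langle\widehat X_i,X_i^*\rangle=I$, and $\|X_i^*-\widehat X_i\|=O(\epsilon/\lambda)$.

For $\theta=(S,X_1,\dots,X_d)$, where $S$ is a multilinear form on $\R^{r_1}\times\dots\times\R^{r_d}$ and $X_i(u)$ is row $u$ of $X_i$, define
\[
F(\theta)(\x)=S\big(X_1(x_1),\dots,X_d(x_d)\big),\qquad
\|\theta\|^2=\|S\|_F^2+\sum_i\E_u|X_i(u)|^2 .
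\]
Then $\U=F(\theta^*)$, where $S^*$ is the contraction of $\U$ with all the $\widehat X_i$. By \eqref{eq:incoherent}, $\theta^*$ lies in the known polytope
\[
\mathcal{K}=\{\theta:\ \text{all entries have magnitude at most }2r/\lambda,\ \ \langle\widehat X_i,X_i\rangle=I\ \text{for all }i\}.
\]
Let $\widehat S$ be the same contraction of $\Uh$, and let $\theta_0$ be the projection of $(\widehat S,\widehat X_1,\dots,\widehat X_d)$ onto $\mathcal{K}$. Then $\|\theta_0-\theta^*\|=O(\epsilon/\lambda)$.

Let $J_\theta$ be the derivative of $F$ and put $J=J_{\theta^*}$. For $\theta\in\mathcal{K}$, write $\Delta=\theta-\theta^*=(\Delta_0,\dots,\Delta_d)$. Since $\langle\widehat X_i,\Delta_i\rangle=0$, contracting $J\Delta$ with all the $\widehat X_j$ gives $\Delta_0$. Contracting in all modes but $i$ gives $X_i^*(\Delta_0)_{(i)}+\Delta_iS^*_{(i)}$. These contractions do not increase norms. The least singular value of $S^*_{(i)}$ is at least $2^{-d}\lambda$, because each $X_j^*$ has operator norm at most $2$. Therefore
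\begin{equation}\label{eq:injective}
\|\Delta\|\le\Lambda\|J\Delta\| .
\end{equation}

\emph{Sampling.} Let $\|\cdot\|_\Omega$ be the root mean square over the samples. With probability at least $1-1/(2n)$, the following hold.

\begin{itemize}
\item[(E1)] Every partial index of size two lies in at most $2m/n^2$ samples.
\item[(E2)] $\|Z\|_\Omega^2\ge\|Z\|^2/2$ for all $Z\in T$, where $T=\sum_iE_1\otimes\dots\otimes\R^{V_i}\otimes\dots\otimes E_d$.
\end{itemize}

Property (E1) follows from Chernoff's inequality. For (E2), let $\psi(\x)$ be the vector of values at $\x$ of an orthonormal basis of $T$. The space $T$ is an orthogonal sum of $d+1$ subspaces, each contained in one of its $d$ displayed summands. Hence \eqref{eq:incoherent} gives $|\psi(\x)|^2\le\Lambda n$. The empirical average of $\psi\psi^\top$ thus has expected squared Frobenius distance at most $\Lambda n^2/m$ from $I$. Markov's inequality gives (E2).

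\emph{Iteration.} Write $e_0=\|\Delta_0\|_F$ and $e_i=|\Delta_i(x_i)|$. By multilinearity and the entry bounds in $\mathcal{K}$, both $F(\theta)-\U-J\Delta$ and $J_\theta\Delta-J\Delta$ are bounded at $\x$ by $\Lambda\sum_{0\le i<j\le d}e_ie_j$. By (E1), both have $\Omega$-norm at most $\Lambda\|\Delta\|^2$. Similarly, $\|F(\theta)-\U\|_\Omega\le\Lambda\|\Delta\|$, and $\|J_\theta\Delta'\|_\Omega\le\Lambda\|\Delta'\|$ for every $\Delta'$.

Let $f_\U(\theta)=\frac12\|F(\theta)-\U\|_\Omega^2$, and define $f_\Y$ likewise. Then $\langle\nabla f_\U,\Delta\rangle=\langle F(\theta)-\U,J_\theta\Delta\rangle_\Omega$, and $J\Delta\in T$. The preceding bounds, (E2) and \eqref{eq:injective} give $\Gamma=\lambda^{-O(1)}$ such that, whenever $\|\Delta\|\le1/\Gamma$,
\[
\langle\nabla f_\U,\Delta\rangle\ge\|\Delta\|^2/\Gamma,\qquad
\|\nabla f_\U\|\le\Gamma\|\Delta\|,\qquad
\|\nabla f_\Y-\nabla f_\U\|\le\Gamma\eta .
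\]
Let $\theta_{t+1}$ be the projection of $\theta_t-\Gamma^{-3}\nabla f_\Y(\theta_t)$ onto $\mathcal{K}$, computed by convex quadratic programming. Projection does not increase the distance to $\theta^*$, so
\[
\|\theta_{t+1}-\theta^*\|\le\big(1-\tfrac12\Gamma^{-4}\big)\|\theta_t-\theta^*\|+\Gamma^{-2}\eta .
\]
For large $C$, all iterates stay within $1/\Gamma$ of $\theta^*$, and $\|\theta_t-\theta^*\|\le e^{-t/(2\Gamma^4)}+2\Gamma^2\eta$. Since $\|F(\theta_t)-\U\|\le\Lambda\|\theta_t-\theta^*\|$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix $d,r\ge2$. There is $C=C(r,d)$ such that the following holds under Assumptions $1$ and $2$ with $\eta\le\lambda^C$. From $\lambda^{-C}n^{\kappa(r)}\log n$ samples, with probability at least $1-1/n$, one can compute for every $\xi\in(0,1)$ a tensor $\Uh$ with
\[
\|\Uh-\U\|\le\lambda^{-C}\eta+\xi,
\]
in time polynomial in $n$, $1/\lambda$ and $\log(1/\xi)$.
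\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main}(B) with $\zeta=1/(2n)$ and the accuracy required by Lemma \ref{lem:refine}. Then apply that lemma. Its samples are within the bound because $\kappa(r)\ge4$.
\end{proof}

\begin{remark}
For $\eta=0$ this is exact completion in the sense of \cite{LM}: one sample set yields every accuracy, in time polynomial in the number of bits. In the setting of Remark \ref{rem:scaling}, suppose that each factor matrix has least singular value at least $c$. Then Assumption $2$ holds with $\lambda=\min\{1/2,\ c^d\sigma_r/(\sigma_1\mu^{d/2})\}$. Thus the theorem covers incoherent orthogonal tensors, and more generally those with robustly independent factors.
\end{remark}

\section{Comparisons and a Conditional Lower Bound}\label{sec:comparisons}

The exponent $\kappa(r)$ is smaller than $d/2$ as soon as $d>r^2+3r-2$. The first cases are as follows.

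\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
CP rank $r$ & $2$ & $3$ & $4$ & $5$\\ \hline
Sample exponent $\kappa(r)$, for every order & $4$ & $8$ & $13$ & $19$\\ \hline
Least order $d$ with $\kappa(r)<d/2$ & $9$ & $17$ & $27$ & $39$\\ \hline
\end{tabular}
\end{center}

There is no conflict with the hardness evidence of \cite{BM}. A rank-one sign tensor with a small constant fraction of flipped entries is an instance of noisy $d$-XOR. That noise is small on average but not in every entry. The hard tensors of \cite{BBTV} have rank growing with $d$, and so also lie outside the range in which our bounds improve on $n^{d/2}$.

The exponent is unlikely to be independent of the rank. Goldreich's generator \cite{Gold} applies a fixed predicate to public random tuples of distinct bits of a secret random string. For odd $k$, let $\mathrm{XM}_k$ be the parity of $k$ bits times the majority of $k$ further bits, with values $\pm1$. Such predicates are proposed in \cite{AL,AR}. They are conjectured to give pseudorandom outputs of length $n^{ck}$ from $n$ secret bits, for an absolute $c>0$ and all large $k$. The following reduction is of a standard kind \cite{AR,DV}.

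\begin{lemma}\label{lem:lower}
Fix an odd $k$, and let $r\ge k+1$ and $d\ge2k$. Suppose that for each fixed $\epsilon$, a polynomial-time algorithm estimates every tensor satisfying Assumption $1$ to error $\epsilon$, with probability $9/10$, from $O(n^s)$ noiseless samples. Then $O(n^s)$ outputs of Goldreich's generator with predicate $\mathrm{XM}_k$ on $2kn$ secret bits can be distinguished from random in polynomial time with constant advantage.
\end{lemma}

\begin{proof}
Split the secret into $2k$ blocks of size $n$. Keep the tuples whose $i$-th element lies in the $i$-th block for all $i$. A constant fraction of the tuples is kept. They are uniform samples of a sign tensor $\mathcal{T}$, which we pad to order $d$ with constant modes. By \eqref{eq:maj}, $\mathcal{T}/B$ satisfies Assumption 1 for some $B=B(k)$.

Run the algorithm with $\epsilon=1/(4B)$. When it succeeds, the sign of its estimate agrees with $\mathcal{T}$ on at least $15/16$ of the entries. It thus predicts one further output with probability above $4/5$. For independent random outputs, this probability is $1/2$.
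\end{proof}

Under that conjecture, the best sample exponent for polynomial-time completion is $\Omega(\min\{r,d\})$. Theorem \ref{thm:main} bounds it by $r^2$ unconditionally.

\section{Conclusions}\label{sec:conclusions}

Real tensors of fixed CP rank with bounded factors can be completed stably from random entries, at a cost polynomial in the side length and the order. For fixed order, the sample exponent is at most $(r^2+3r-2)/2$, even under adversarial entrywise noise of small constant size. Well-conditioned tensors are recovered exactly from noiseless samples with the same exponent. Thus an exponent independent of the order, as in the completability bound of \cite{AW}, is attainable efficiently and in the worst case.

Two questions remain. The constants $C(r)$ and $C(r,d)$ come from a compactness argument and are not explicit, and the enumeration makes the algorithm impractical as it stands. We also leave a gap between the quadratic upper bound on the exponent and the conditional linear lower bound.

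\end{document}
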